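# Uniformly Monotone Operators and Markov Semigroups in Banach Spaces of Type 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal-point methods in Banach spaces rely on the uniform monotonicity of the duality mapping. We ask whether conditions on type and cotype guarantee some uniformly monotone operator, not necessarily a gradient, that could replace it. We prove that if a complex Banach space $E$ carries such an operator on a ball, then every symmetric Markov semigroup is analytic on $L^2(\Omega;E)$. For each $q>2$ we then construct a reflexive space $E$ of type 2 and cotype $q$, and a symmetric convolution semigroup on a compact group that is nowhere norm continuous on $L^r(\Omega;E)$, $1<r<\infty$. Consequently, type $p$ and cotype $q$ guarantee a uniformly monotone operator only when $p=q=2$. The example also disproves Pisier's conjecture that symmetric Markov semigroups with values in a space of nontrivial type are analytic. An application to the stability of variational inequalities is given.

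## 1. Introduction

Throughout, $E$ is a Banach space with closed unit ball $U$ and dual $E^*$. A basic problem for a maximal monotone operator $T$ from $E$ into $E^*$ is to solve

$$0\in Tv. \tag{1.1}$$

In 1976, Rockafellar [1] analysed the proximal-point algorithm for (1.1) in Hilbert spaces. In 2004, Kohsaka and Takahashi [2] treated smooth and uniformly convex spaces by means of the resolvent

$$J_r=(J+rT)^{-1}J, \tag{1.2}$$

where $J$ is the normalized duality mapping. In 2008, Iiduka and Takahashi [3] studied variational inequalities for an inverse-strongly monotone operator $A$ through the iteration

$$x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n), \tag{1.3}$$

where $\Pi_C$ is the generalized projection onto a closed convex set $C$.

In 2011, Wattanawitoon and Kumam [4] combined (1.2) and (1.3) with the resolvent of a mixed equilibrium problem. Their spaces are uniformly smooth and 2-uniformly convex. The second assumption supplies the inequality

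$$\langle x-y,Jx-Jy\rangle\ge c\|x-y\|^2; \tag{1.4}$$

see [4, Lemmas 2.1 and 2.2].

One way to leave this class of spaces is to replace $J$ by another monotone operator $B$, as in the general resolvents of Bauschke, Wang and Yao [5] and the warped resolvents of Bùi and Combettes [6]. A qualitative substitute for (1.4) is *uniform monotonicity* on $U$:

$$\omega(\varepsilon):=\inf\{\langle x-y,Bx-By\rangle: x,y\in U,\ \|x-y\|\ge\varepsilon\}>0,\qquad 0<\varepsilon\le2. \tag{1.5}$$

We say that $E$ has *property* (U) if some mapping $B:U\to E^*$ satisfies (1.5).

If $B$ is required to be the gradient of a convex function, then $E$ must be superreflexive, by the work of Borwein, Guirao, Hájek and Vanderwerff [7]. Their argument needs the convex potential. For general $B$, nontrivial type is necessary, and in Banach lattices it is also sufficient (Corollary 4.4). The spaces used in [4] have nontrivial type and cotype 2. It is therefore natural to ask whether conditions of this kind always provide a substitute for $J$.

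This question is tied to a problem on semigroups. In 1982, Pisier [8] proved that symmetric convolution semigroups on locally compact *abelian* groups are analytic on $L^r(\Omega;E)$, $1<r<\infty$, whenever $E$ has nontrivial type. For superreflexive $E$ the same holds for all symmetric Markov semigroups. Pisier's conjecture asserts that nontrivial type suffices in this generality; see Arhancet [9] and Xu [10].

In this paper we answer both questions in the negative. Section 3 shows that (U) implies the analyticity of every symmetric Markov semigroup on $L^2(\Omega;E)$. Section 4 constructs, for each $q>2$, a reflexive space of type 2 and cotype $q$ for which analyticity fails. It also fails for the dual space, which has cotype 2 and type $q/(q-1)$. By Kwapień's theorem, one cannot take $q=2$. Section 5 draws the consequence for generalized projections.

The construction builds on the following earlier work. James [11] found a nonreflexive space of type 2, and Pisier and Xu [12] obtained such spaces by interpolating between bounded sequences and sequences of bounded variation. We carry their method from the line to trees, with the functions $z^{d(x,\cdot)}$ in place of constants, and then transfer the resulting norms to finite graphs of large girth. Averaging $z^d$ against Fejér kernels and the elliptic $\ell_1$-spectrum of a regular tree are classical; see [13, 14]. Section 3 uses reversible chains in the spirit of Ball's Markov cotype [15], together with an argument of Kato [16].

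Recently, nontrivial Markov type [17] and the vector-valued Stein inequality [18] were shown to force superreflexivity, and norms built from graphs were used in [19] for a uniform embedding problem. We do not use these results.

## 2. Preliminaries

In statements about monotone operators, a complex space is regarded as a real one. We write $p'$ for the exponent conjugate to $p$, and $(\xi_j)$ for independent random signs. For scalar functions on a discrete set, $\langle a,f\rangle=\sum_xa(x)f(x)$.

Let $1<p\le2\le q<\infty$. The space $E$ has *type* $p$, respectively *cotype* $q$, with constant $K$ if

$$\Big\|\sum_j\xi_jx_j\Big\|_{L^2(E)}\le K\Big(\sum_j\|x_j\|^p\Big)^{1/p},\quad\text{respectively}\quad\Big(\sum_j\|x_j\|^q\Big)^{1/q}\le K\Big\|\sum_j\xi_jx_j\Big\|_{L^2(E)}, \tag{2.1}$$

for all finite families. *Nontrivial type* means type $p$ for some $p>1$. We use the following facts (see [8, 20]).

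1. Type passes with the same constant to subspaces, quotients and $\ell_2$-sums. Cotype passes to subspaces and $\ell_2$-sums.
2. If $E$ has type $p$, then $E^*$ has cotype $p'$ with the same constant. If $E$ has nontrivial type and cotype $q$, then $E^*$ has type $q'$.
3. A space of type 2 and cotype 2 is isomorphic to a Hilbert space (Kwapień's theorem).
4. A space without nontrivial type contains the spaces $\ell_1^n$ with uniformly bounded distortion.
5. In a normed space of dimension at most two, $\|\sum_j\xi_jx_j\|_{L^r}\le c_r(\sum_j\|x_j\|^p)^{1/p}$ for $p\le2$ and $r<\infty$, where $c_r$ depends only on $r$.

**Lemma 2.1** (see Rockafellar [21]). *A monotone operator is bounded near each interior point of its domain.*

After a translation and a dilation, we may thus take $B$ in (1.5) to be bounded. It is also enough to have a uniformly monotone operator on some nonempty open set. In particular, (U) is invariant under isomorphisms.

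A *symmetric Markov operator* on a probability space $\Omega$ is a self-adjoint, positivity-preserving operator $P$ on $L^2(\Omega)$ with $P1=1$. It acts contractively on every $L^r(\Omega;E)$, $1\le r<\infty$. A *symmetric Markov semigroup* is a strongly continuous semigroup of such operators.

**Lemma 2.2** (see [22, Section 3.7]). *A strongly continuous contraction semigroup with generator $\mathcal L$ is bounded analytic if $\sup_{\operatorname{Re}\lambda>0}\|\lambda(\lambda-\mathcal L)^{-1}\|<\infty$. An analytic semigroup is continuous in operator norm for $t>0$.*

For a contraction semigroup $(P_t)$, differentiating $e^{-i\beta t}P_tf$ gives

$$\|P_tf-e^{i\beta t}f\|\le t\|\mathcal Lf-i\beta f\|,\qquad f\in D(\mathcal L),\ \beta\in\mathbb R. \tag{2.2}$$

Let $Y_0,Y_1$ be one finite-dimensional space with two norms, and let $0<s<1$. Put

$$\mathsf K(t,y)=\inf_{y=y_0+y_1}\big(\|y_0\|_{Y_0}+t\|y_1\|_{Y_1}\big),\qquad \mathsf J(t,y)=\max\{\|y\|_{Y_0},t\|y\|_{Y_1}\}.$$

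The real interpolation space $Y=(Y_0,Y_1)_{s,2}$ is normed by $\|y\|_Y^2=\sum_{m\in\mathbb Z}2^{-2ms}\mathsf K(2^m,y)^2$.

**Lemma 2.3** (see Bergh and Löfström [23, Chapter 3]). *Every $y$ has an expansion $y=\sum_my_m$ with $\sum_m2^{-2ms}\mathsf J(2^m,y_m)^2\le c_s\|y\|_Y^2$. Moreover, $Y^*=(Y_0^*,Y_1^*)_{s,2}$ with equivalent norms. All constants depend only on $s$. For the dual couple,*

$$\mathsf K(u,y^*)=\sup\{|\langle y,y^*\rangle|:\|y\|_{Y_0}\le1,\ \|y\|_{Y_1}\le u\}. \tag{2.3}$$

**Lemma 2.4.** *Let $1<p\le2$ and $0<a<s<b$. Suppose that, for $\beta=a$ and $\beta=b$, all $t,u>0$ and all finite families $(y_j)$,*

$$\Big\|\mathsf K\Big(u,\sum_j\xi_jy_j\Big)\Big\|_{L^2}\le M\Big(\frac ut\Big)^\beta\Big(\sum_j\mathsf J(t,y_j)^p\Big)^{1/p}. \tag{2.4}$$

*Then $Y$ has type $p$, with a constant depending only on $a,b,s,M$.*

*Proof.* Expand $y_j=\sum_ny_{jn}$ by Lemma 2.3, and put $c_{jn}=2^{-ns}\mathsf J(2^n,y_{jn})$. With $\delta=\min\{s-a,b-s\}$, inequality (2.4) gives

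$$2^{-ms}\Big\|\mathsf K\Big(2^m,\sum_j\xi_jy_j\Big)\Big\|_{L^2}\le M\sum_n2^{-\delta|m-n|}\Big(\sum_jc_{jn}^p\Big)^{1/p}.$$

Take the $\ell_2$-norm in $m$. By the inequalities of Young and Minkowski, the result is at most a constant times $\big(\sum_j(\sum_nc_{jn}^2)^{p/2}\big)^{1/p}$. The bound in Lemma 2.3 finishes the proof. □

Next, let $\tau$ be a finite tree with at least two vertices, degrees at most three, and path distance $d$. Fix $z\in\mathbb C$ with $|z|=1$, and put $k_x(v)=z^{d(x,v)}$.

A *cell* is either a single vertex or a connected set of vertices joined to its complement by at most two edges. For a cell $Q$, define

$$W_Q=\operatorname{span}\{k_x1_Q:x\in\tau\setminus Q\}. \tag{2.5}$$

Up to a scalar, $k_x1_Q$ depends only on the edge through which the path from $x$ enters $Q$. Hence $\dim W_Q\le2$. We also have $W_\tau=\{0\}$ and $W_{\{v\}}=\mathbb C1_{\{v\}}$. If $Q'\subset Q$ are cells, then $1_{Q'}W_Q\subset W_{Q'}$.

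An *atom* is a function $w\in W_Q$, for some cell $Q$, with $\|w\|_\infty\le1$. Let $\|\cdot\|_{\rm at}$ be the norm on $\mathbb C^\tau$ whose unit ball is the convex hull of the atoms. Splitting $\tau$ into $\{x\}$ and the branches at $x$ gives the second of the inequalities

$$\|F\|_\infty\le\|F\|_{\rm at},\qquad\|k_x\|_{\rm at}\le4. \tag{2.6}$$

**Lemma 2.5.** *Let $\nu$ be a nonnegative measure on the vertices with $\nu(\tau)\le1$. There are partitions $\mathcal P_0=\{\tau\},\mathcal P_1,\dots$ into cells, eventually consisting of single vertices, such that:*

1. *each member of $\mathcal P_i$ is a union of at most seven members of $\mathcal P_{i+1}$;*
2. *$|\mathcal P_i|\le12\cdot2^i$;*
3. *$\nu(Q)\le2^{1-i}$ for every $Q\in\mathcal P_i$ with more than one vertex.*

*Proof.* Enlarge $\nu$ to a strictly positive measure of mass 2. To obtain $\mathcal P_{i+1}$, we split those $Q\in\mathcal P_i$ which have more than one vertex and mass greater than $2^{-i}$.

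Remove from such a $Q$ a weighted centroid, that is, a vertex whose removal leaves components of mass at most $\nu(Q)/2$. There are at most three components. At most one has three boundary edges, and the others have at most two. From the exceptional component, remove the median of the inner endpoints of its three boundary edges. Each resulting component has at most two boundary edges. Counting the removed vertices, we have split $Q$ into at most seven cells.

Fewer than $2^{i+1}$ cells are split, so $|\mathcal P_{i+1}|\le|\mathcal P_i|+12\cdot2^i$. This proves (1)–(3). Since $\nu$ is strictly positive, (3) eventually forces single vertices. □

For $Q\in\mathcal P_{i+1}$, let $\widehat Q$ be the member of $\mathcal P_i$ containing it. Let $\mathcal Q_i$ consist of those $Q\in\mathcal P_{i+1}$ for which $\widehat Q$ has more than one vertex. Occurrences of the same cell at different levels are treated as distinct.

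**Lemma 2.6.** *For each $F\in\mathbb C^\tau$ there is a measure $\nu_F$ with $\nu_F(\tau)\le2\|F\|_{\rm at}$ and the following property. For any partitions as in Lemma 2.5, we can write*

$$F=\sum_i\sum_{Q\in\mathcal Q_i}D_QF,\qquad D_QF\in W_Q,\qquad\|D_QF\|_\infty\le2\min\{\|F\|_\infty,\nu_F(\widehat Q)\}. \tag{2.7}$$

*Proof.* Write $F=\sum_\alpha a_\alpha w_\alpha$ with atoms $w_\alpha\in W_{Q_\alpha}$ and $\sum|a_\alpha|=\|F\|_{\rm at}$. For each $\alpha$, place mass $|a_\alpha|$ at every vertex of $Q_\alpha$ that has a neighbour outside $Q_\alpha$. There are at most two such vertices. This defines $\nu_F$.

If a cell $Q$ contains none of these vertices, then it lies inside $Q_\alpha$ or is disjoint from it. In both cases $w_\alpha1_Q\in W_Q$. Hence a best uniform approximation $F_Q\in W_Q$ to $F1_Q$ satisfies

$$\|F1_Q-F_Q\|_\infty\le\min\{\|F\|_\infty,\nu_F(Q)\}.$$

Put $D_QF=F_Q-F_{\widehat Q}1_Q$. Since $F_\tau=0$, and $F_Q=F1_Q$ for single vertices, the sum in (2.7) telescopes to $F$. □

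## 3. Analyticity Theorem

In this section we show that the existence of one uniformly monotone operator controls all symmetric Markov semigroups. No continuity of the operator is assumed.

**Theorem 3.1.** *Let $E$ be a complex Banach space with property* (U). *Then every symmetric Markov semigroup on a probability space $\Omega$ is bounded analytic on $L^2(\Omega;E)$.*

*Proof.* Let $B$ satisfy (1.5), normalized so that $\|Bx\|\le1$ on $U$.

**Step 1.** Let $P$ be a symmetric Markov operator on a finite probability space, and let $(Y_k)$ be its stationary reversible chain. We first find $\delta>0$, depending only on $B$, such that every $E$-valued $f$ satisfies

$$\|f\|_{L^2}=1,\quad\|f-Pf\|_{L^2}\le\delta\quad\Longrightarrow\quad\|f(Y_0)-f(Y_1)\|_{L^2}\le1. \tag{3.1}$$

Write $f=gv$, where $g=\|f(\cdot)\|$ and $\|v(\cdot)\|=1$, and put $h=gBv$. A subscript $k$ denotes evaluation at $Y_k$. We have $g\le Pg+\|f-Pf\|$ pointwise. By reversibility,

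$$\mathbb E(g_0-g_1)^2=2\mathbb E\,g(g-Pg)\le2\delta,\qquad\mathbb E\langle f_0-f_1,h_0-h_1\rangle=2\mathbb E\langle f-Pf,h\rangle\le2\delta. \tag{3.2}$$

Direct expansion gives

$$\langle f_0-f_1,h_0-h_1\rangle=g_0g_1\langle v_0-v_1,Bv_0-Bv_1\rangle+(g_0-g_1)\big(g_0\langle v_0,Bv_0\rangle-g_1\langle v_1,Bv_1\rangle\big).$$

The last term has modulus at most $|g_0-g_1|(g_0+g_1)$. Therefore

$$\mathbb E\,g_0g_1\langle v_0-v_1,Bv_0-Bv_1\rangle\le\delta':=2\delta+2\sqrt{2\delta}. \tag{3.3}$$

By (1.5),

$$\|v_0-v_1\|^2\le\frac14+\frac4{\omega(1/2)}\langle v_0-v_1,Bv_0-Bv_1\rangle.$$

Also, $\|f_0-f_1\|\le|g_0-g_1|+\sqrt{g_0g_1}\,\|v_0-v_1\|$. It follows that

$$\|f_0-f_1\|_{L^2}\le\sqrt{2\delta}+\Big(\frac14+\frac{4\delta'}{\omega(1/2)}\Big)^{1/2}.$$

This proves (3.1) for a sufficiently small $\delta\in(0,1)$.

**Step 2.** Next we show that every symmetric Markov operator satisfies

$$\|Pf-\zeta f\|_{L^2}\ge\frac\delta4\|f\|_{L^2},\qquad\zeta=\pm i. \tag{3.4}$$

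Suppose first that $\Omega$ is finite, $\|f\|_{L^2}=1$, and $\eta:=\|Pf-\zeta f\|_{L^2}<\delta/4$. Then $\|P^2f+f\|_{L^2}\le2\eta$ and $\|P^4f-f\|_{L^2}\le4\eta$. Applying (3.1) to $P^4$, we obtain $\|f(Y_0)-f(Y_4)\|_{L^2}\le1$.

Conditioning on $(Y_0,Y_1,Y_2)$ replaces $f(Y_4)$ by $(P^2f)(Y_2)$. Hence

$$\|f(Y_0)+f(Y_2)\|_{L^2}\le1+2\eta.$$

Now condition on $Y_1$. By reversibility, both terms have conditional expectation $(Pf)(Y_1)$. Thus $2(1-\eta)\le2\|Pf\|_{L^2}\le1+2\eta$. This gives $\eta\ge1/4$, a contradiction.

For general $\Omega$, it is enough to consider simple $f$. Let $\mathbb E_f$ be the conditional expectation onto the finite algebra generated by $f$. The finite case applies to $\mathbb E_fP\mathbb E_f$, and $\|\mathbb E_f(Pf-\zeta f)\|_{L^2}\le\|Pf-\zeta f\|_{L^2}$. This proves (3.4).

**Step 3.** Finally, let $\mathcal L$ generate the semigroup on $L^2(\Omega;E)$. For real $\beta\ne0$, apply (2.2) and (3.4) with $t=\pi/(2|\beta|)$. We get

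$$\|(i\beta-\mathcal L)f\|\ge\frac{\delta}{2\pi}|\beta|\,\|f\|,\qquad f\in D(\mathcal L).$$

If $\lambda=\alpha+i\beta$ with $\alpha>0$, then $\lambda-\mathcal L$ is invertible and $\alpha\|f\|\le\|(\lambda-\mathcal L)f\|$. Consequently $\frac\delta{2\pi}|\beta|\,\|f\|\le2\|(\lambda-\mathcal L)f\|$. Hence $\|\lambda(\lambda-\mathcal L)^{-1}\|\le1+4\pi/\delta$, and Lemma 2.2 applies. □

## 4. Nonexistence Theorem

We begin this section by constructing norms on finite graphs. For $|z|=1$, an integer $n\ge2$ and a vertex $v$ of a graph, put

$$\psi_v(x)=z^{d(x,v)}\Big(1-\frac{d(x,v)}n\Big)_+. \tag{4.1}$$

**Theorem 4.1.** *For every $2<q<\infty$ there is a constant $K$, depending only on $q$, with the following property. Given $z$ and $n$, every finite connected 3-regular graph $G$ of sufficiently large girth, with vertex set $V$, admits a norm on $\mathbb C^V$ which has type 2 and cotype $q$ with constant $K$ and satisfies*

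$$\frac13\max_{v\in V}|\langle a,\psi_v\rangle|\le\|a\|_G\le K\|a\|_1. \tag{4.2}$$

*Proof.* Put $p=q'$ and fix $s$ with $1/q<s<1/2$. For a finite tree $\tau$ as in Section 2, define

$$X(\tau,z)=\big((\mathbb C^\tau,\|\cdot\|_\infty),(\mathbb C^\tau,\|\cdot\|_{\rm at})\big)_{s,2}.$$

Constants implicit in $\lesssim$ depend only on the exponents, and never on $\tau$, $z$ or $n$. By (2.6),

$$\|F\|_\infty\le\|F\|_{X(\tau,z)}\lesssim\|F\|_{\rm at}. \tag{4.3}$$

**Step 1.** We show that $X(\tau,z)$ has type 2 with a uniform constant.

Let $t>0$ and $c_j=\mathsf J(t,F_j)$, where $\sum_jc_j^2=1$. The measure $\nu=\frac t2\sum_jc_j\nu_{F_j}$ has mass at most 1. Take the partitions of Lemma 2.5 for $\nu$. For $Q\in\mathcal Q_i$, Lemma 2.6 gives

$$\sum_j\|D_QF_j\|_\infty^2\le4\min\Big\{1,\sum_jc_j\nu_{F_j}(\widehat Q)\Big\}\le16\min\{1,(2^it)^{-1}\}.$$

Put $w_Q=\sum_j\xi_jD_QF_j$ and $b_Q=\|w_Q\|_\infty$, and fix $r>2$. Since $\dim W_Q\le2$, fact (5) yields

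$$\|b_Q\|_{L^r}\lesssim\min\{1,(2^it)^{-1/2}\}. \tag{4.4}$$

Given $u>0$, let $\lambda=(u\sum_{Q\in\mathcal Q_i}b_Q^r)^{1/r}$. The cells in $\mathcal Q_i$ are disjoint, so the sum of the $w_Q$ with $b_Q\le\lambda$ has uniform norm at most $\lambda$. The sum of the others has atomic norm at most $\lambda^{1-r}\sum b_Q^r=\lambda/u$. Thus $\mathsf K(u,\sum_{Q\in\mathcal Q_i}w_Q)\le2\lambda$.

Summing over $i$ and using (4.4) and $|\mathcal Q_i|\lesssim2^i$, we obtain

$$\Big\|\mathsf K\Big(u,\sum_j\xi_jF_j\Big)\Big\|_{L^2}\lesssim\sum_i(2^iu)^{1/r}\min\{1,(2^it)^{-1/2}\}\lesssim\Big(\frac ut\Big)^{1/r}. \tag{4.5}$$

The exponent $1/r$ can be chosen on either side of $s$, so Lemma 2.4 applies.

**Step 2.** We show that $X(\tau,z)^*$ has type $p$ with a uniform constant.

Here $\mathsf J$ and $\mathsf K$ refer to the dual couple. For $\mu\in\mathbb C^\tau$, let $[\mu]_Q$ be its norm as a functional on $(W_Q,\|\cdot\|_\infty)$. Let $c_j=\mathsf J(t,\mu_j)$, where $\sum_jc_j^p=1$. Then

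$$\|\mu_j\|_1\le c_j,\qquad[\mu_j]_Q\le\min\{c_j/t,|\mu_j|(Q)\}.$$

Take the partitions of Lemma 2.5 for $\nu=\sum_jc_j^{p-1}|\mu_j|$. For $Q\in\mathcal Q_i$, we have $\sum_j[\mu_j]_Q^p\le\min\{t^{-p},t^{1-p}2^{1-i}\}$. By fact (5), the sum $\mu=\sum_j\xi_j\mu_j$ satisfies

$$\big\|[\mu]_Q\big\|_{L^2}\lesssim t^{-1}\min\{1,2^{-i}t\}^{1/p}. \tag{4.6}$$

Fix $p<r\le2$. If $\|F\|_\infty\le1$ and $\|F\|_{\rm at}\le u$, then (2.7) and Lemma 2.5(1) give

$$\sum_{Q\in\mathcal Q_i}\|D_QF\|_\infty^{r'}\le2^{r'}\sum_{Q\in\mathcal Q_i}\nu_F(\widehat Q)\le14\cdot2^{r'}u.$$

By (2.3) and Hölder's inequality,

$$\mathsf K(u,\mu)\lesssim u^{1/r'}\sum_i\Big(\sum_{Q\in\mathcal Q_i}[\mu]_Q^r\Big)^{1/r}.$$

Minkowski's inequality and (4.6) now yield

$$\|\mathsf K(u,\mu)\|_{L^2}\lesssim\frac{u^{1/r'}}t\sum_i2^{i/r}\min\{1,2^{-i}t\}^{1/p}\lesssim\Big(\frac ut\Big)^{1/r'}. \tag{4.7}$$

The exponent $1/r'$ ranges over $(1/q,1/2]$, which contains $s$ in its interior. Lemmas 2.3 and 2.4 prove the claim.

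Let $K_0\ge1$ bound the constants in Steps 1 and 2. Call a finite-dimensional space *admissible* if it has type 2 and its dual has type $p$, both with constant $K_0$. Admissible spaces have cotype $q$ with constant $K_0$. The class contains the Euclidean spaces and is closed under subspaces, quotients and finite $\ell_2$-sums. It is also closed under pointwise limits of norms on a fixed space, provided the limit is a norm.

**Step 3.** Let $\mathbb T$ be the infinite 3-regular tree, and put $\gamma=1/\|\psi_v\|_2\le1$. We construct a norm $N$ on the finitely supported functions on $\mathbb T$, invariant under automorphisms, such that

$$\gamma\|f\|_2\le N(f)\le2\|f\|_2,\qquad\|f\|_\infty\lesssim N(f),\qquad N(\psi_v)\le2, \tag{4.8}$$

and such that $(\mathbb C^S,N)^*$ is admissible for every finite $S$.

For $|\zeta|=1$ and a finite subtree $\tau$ containing the support of $a$, put

$$\pi_{\zeta,\tau}(a)=\Big\|\sum_xa(x)\zeta^{d(x,\cdot)}\Big\|_{X(\tau,\zeta)}.$$

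This quantity does not increase with $\tau$. To see this, let $\tau\subset\tau'$, let $e:\tau'\to\tau$ be the nearest-point map, and extend functions by

$$\widetilde F(v)=\zeta^{d(v,ev)}F(ev).$$

The extension preserves the uniform norm and the functions $\zeta^{d(x,\cdot)}$, $x\in\tau$. If $Q$ is a cell, then $e^{-1}(Q)$ is a cell with the same boundary edges; note that a vertex of degree three in $\tau$ is its own preimage. Hence atoms extend to atoms, and the extension is contractive for the interpolation norms.

The limit $\pi_\zeta=\lim_\tau\pi_{\zeta,\tau}$ is therefore an invariant seminorm. By (2.6) and (4.3),

$$\sup_v\Big|\sum_xa(x)\zeta^{d(x,v)}\Big|\le\pi_\zeta(a)\lesssim\|a\|_1. \tag{4.9}$$

A rotated Fejér kernel defines a probability measure $\kappa$ on the unit circle with $\int\zeta^k\,d\kappa=z^k(1-k/n)_+$ for all $k\ge0$. Choose finitely supported probability measures $\kappa_l$ converging weakly to $\kappa$. Taking the limit along a free ultrafilter, define

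$$\pi(a)^2=\|a\|_2^2+\lim_l\int\pi_\zeta(a)^2\,d\kappa_l(\zeta).$$

This is an invariant norm, and (4.9) gives $|\langle a,\psi_v\rangle|\le\pi(a)\lesssim\|a\|_1$. Each $(\mathbb C^S,\pi)$ is admissible by the closure properties above. The term $\|a\|_2^2$ ensures that the limits over $\tau$ and $l$ are norms.

Let $\pi^*(f)=\sup\{|\langle a,f\rangle|:\pi(a)\le1\}$. Then $\|f\|_\infty\lesssim\pi^*(f)\le\|f\|_2$ and $\pi^*(\psi_v)\le1$. On $\mathbb C^S$, the norm $\pi^*$ is the increasing limit of the restrictions of the norms of $(\mathbb C^{S'},\pi)^*$, where $S'\supset S$ is finite. Thus $(\mathbb C^S,\pi^*)^*$ is admissible. The norm defined by

$$N(f)^2=\pi^*(f)^2+\gamma^2\|f\|_2^2$$

has all the required properties.

**Step 4.** We transfer $N$ to small subsets of $G$.

We first choose parameters, all independent of $G$. Let $m_1$ be the number of vertices in a ball of radius $n$ in $\mathbb T$. Choose $\rho\in(0,1)$ with $1-\rho^{m_1}\le\gamma^2$, and an integer $L\ge\gamma^{-2}$. For $j=1,\dots,L$, choose $\eta_j\in(0,1)$ and an integer $m_{j+1}$ such that

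$$m_j\sqrt{3\eta_j}\le\gamma^2,\qquad\eta_j^{(q-2)/2}\le\gamma^q,\qquad m_{j+1}\ge5^{2/\eta_j}m_j. \tag{4.10}$$

Put $m=m_{L+1}$, and choose an integer $R\ge2n+4$ with $4m^2\rho^R\le\gamma^2$. Assume that the girth of $G$ exceeds $m^2R$.

For $S\subset V$ with $|S|\le m$, let $\Phi(S)$ be the subgraph formed by $S$ and all paths of length at most $R$ between points of $S$. Each pair is joined by at most one such path. Hence $\Phi(S)$ has at most $m^2R$ edges and is a forest.

Keep each edge of $\Phi(S)$ independently with probability $\rho$. For $f$ supported in $S$, define

$$N_S(f)^2=\mathbb E\sum_\Gamma N(f1_\Gamma)^2, \tag{4.11}$$

where $\Gamma$ runs over the resulting components. To compute $N(f1_\Gamma)$, embed the tree $\Gamma$ in $\mathbb T$. Any two embeddings differ by an automorphism, so the value is well defined. Put

$$\|a\|_S=\sup\{|\langle a,f\rangle|:\operatorname{supp}f\subset S,\ N_S(f)\le1\}.$$

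By (4.11), $(\mathbb C^S,N_S)^*$ is a quotient of an $\ell_2$-sum of admissible spaces. So the seminorm $\|\cdot\|_S$ has type 2 and cotype $q$ with constant $K_0$. The first two assertions of (4.8) pass to $N_S$, and therefore

$$\|a\|_S\le\gamma^{-1}\|a1_S\|_2,\qquad\|a\|_S\lesssim\|a\|_1. \tag{4.12}$$

If $S$ is the ball of radius $n$ about $v$, then $\Phi(S)$ is that ball. All its edges are kept with probability at least $\rho^{m_1}$. Hence

$$N_S(\psi_v)^2\le4+4(1-\rho^{m_1})\|\psi_v\|_2^2\le8. \tag{4.13}$$

We also claim that

$$\|a\|_S\le2\|a\|_{S'}\qquad\text{whenever }S\subset S',\ |S'|\le m. \tag{4.14}$$

Use the same random choices on $\Phi(S)\subset\Phi(S')$. With probability at least $1-m^2\rho^R$, no two points of $S$ are joined by a kept path of length greater than $R$ in $\Phi(S')$. On this event, every kept path between points of $S$ lies in $\Phi(S)$. The sums in (4.11) for $S$ and $S'$ then agree for each $f$ supported in $S$. Consequently

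$$N_{S'}(f)^2\le N_S(f)^2+4m^2\rho^R\|f\|_2^2\le2N_S(f)^2,$$

which proves (4.14).

**Step 5.** Define

$$\|a\|_{(j)}=\max_{|S|\le m_j}\|a\|_S,\qquad\|a\|_G^2=\|a\|_2^2+\frac1L\sum_{j=1}^L\|a\|_{(j)}^2. \tag{4.15}$$

The norms $\|\cdot\|_{(j)}$ increase with $j$, so $\|a\|_G\ge\|a\|_{(1)}$. Thus (4.2) follows from (4.12) and (4.13). Since $\|a\|_{(L+1)}^2\le\gamma^{-2}\|a\|_2^2\le L\|a\|_2^2$, we also have

$$\frac1L\sum_{j=1}^L\|a\|_{(j+1)}^2\le\|a\|_G^2. \tag{4.16}$$

We now prove type 2. Let $Z=\sum_i\xi_ia_i$, normalized so that $\sum_i\|a_i\|_2^2=1$, and fix $j\le L$. Put

$$H=\Big\{v:\sum_i|a_i(v)|^2\ge\eta_j\Big\},\qquad Z'=Z1_{V\setminus H}.$$

Then $|H|\le1/\eta_j$. We have $\mathbb E|Z(v)|^4\le3(\sum_i|a_i(v)|^2)^2$, so (4.10) and (4.12) give

$$\mathbb E\|Z'\|_{(j)}^2\le\gamma^{-2}m_j\Big(\sum_{v\notin H}\mathbb E|Z(v)|^4\Big)^{1/2}\le\gamma^{-2}m_j\sqrt{3\eta_j}\le1. \tag{4.17}$$

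If $H$ is nonempty, the unit sphere of $(\mathbb C^H,\|\cdot\|_{(j)})$ has a $\frac12$-net with at most $5^{2|H|}$ points. For each point of the net, choose a set $S_l$ attaining the maximum in (4.15). Then $\|w\|_{(j)}\le2\max_l\|w\|_{S_l}$ for all $w\in\mathbb C^H$. The union $S$ of the $S_l$ has at most $m_{j+1}$ points and does not depend on the signs. By (4.14),

$$\|Z\|_{(j)}\le2\max_l\|Z-Z'\|_{S_l}+\|Z'\|_{(j)}\le4\|Z\|_S+3\|Z'\|_{(j)}.$$

Using (4.17) and the type of $\|\cdot\|_S$, we obtain

$$\mathbb E\|Z\|_{(j)}^2\le32K_0^2\sum_i\|a_i\|_{(j+1)}^2+18\sum_i\|a_i\|_2^2.$$

By (4.17), this also holds when $H$ is empty. Averaging over $j$ and applying (4.16) gives

$$\mathbb E\|Z\|_G^2\le(32K_0^2+19)\sum_i\|a_i\|_G^2.$$

Finally, we prove cotype $q$. Keep the same normalization, and let $I=\{i:\|a_i\|_2^2\ge\eta_j\}$. By (4.10) and (4.12),

$$\sum_{i\notin I}\|a_i\|_{(j)}^q\le\gamma^{-q}\eta_j^{(q-2)/2}\le1.$$

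For each $i\in I$, choose a set attaining $\|a_i\|_{(j)}$. The union $S$ of these sets has at most $m_j/\eta_j\le m_{j+1}$ points. By (4.14) and the cotype of $\|\cdot\|_S$,

$$\Big(\sum_i\|a_i\|_{(j)}^q\Big)^{2/q}\le4K_0^2\,\mathbb E\|Z\|_{(j+1)}^2+\mathbb E\|Z\|_2^2.$$

The triangle inequality in $\ell_{q/2}$ and (4.16) now give

$$\Big(\sum_i\|a_i\|_G^q\Big)^{2/q}\le(4K_0^2+2)\,\mathbb E\|Z\|_G^2.\qquad\square$$

We can now prove the main theorem.

**Theorem 4.2.** *Let $2<q<\infty$. There exist a separable reflexive complex Banach space $E$ of type 2 and cotype $q$, a compact metrizable group $\Omega$ with its Haar probability measure, and a symmetric Markov semigroup $(P_t)$ of convolution operators on $\Omega$ such that*

$$\limsup_{h\downarrow0}\|P_{t+h}-P_t\|_{L^r(\Omega;Y)\to L^r(\Omega;Y)}=2 \tag{4.18}$$

*for all $t\ge0$, all $1<r<\infty$, and both $Y=E$ and $Y=E^*$. In particular, the semigroup is not analytic on these spaces, and neither $E$ nor $E^*$ carries a uniformly monotone operator on any nonempty open set.*

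*Proof.* The group $\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$ is residually finite. It therefore has finite quotients whose Cayley graphs are 3-regular and have arbitrarily large girth. For $l\ge2$, apply Theorem 4.1 with

$$z_l=e^{i/l^2},\qquad n_l=l^4$$

to such a Cayley graph $G_l$, with vertex group $V_l$ and girth greater than $2n_l+4$. Put

$$E=\Big(\bigoplus_l(\mathbb C^{V_l},\|\cdot\|_{G_l})\Big)_{\ell_2},\qquad\Omega=\prod_lV_l.$$

Then $E$ is separable and reflexive, and it has type 2 and cotype $q$.

Let $M_l$ be the operator of averaging over the three neighbours in $G_l$, and define

$$P_t=\bigotimes_l\exp\big(tl^3(M_l-I)\big).$$

Each $P_t$ is convolution with a symmetric probability measure. Strong continuity holds on functions of finitely many coordinates, and hence everywhere.

Let $\sigma_k(x)\in\mathbb C^{V_l}$ be the uniform probability on the sphere of radius $k$ about $x$. By the girth assumption,

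$$M_l\sigma_k=\tfrac23\sigma_{k+1}+\tfrac13\sigma_{k-1},\qquad1\le k\le n_l. \tag{4.19}$$

Define $u_l:V_l\to E$ by

$$u_l(x)=\frac1{n_l}\sum_{k=1}^{n_l}z_l^{-k}\sigma_k(x).$$

We have $\|u_l(x)\|_1=1$ and $\langle u_l(x),\psi_x\rangle=(n_l-1)/(2n_l)\ge1/4$. By (4.2),

$$\tfrac1{12}\le\|u_l(x)\|_E\le K. \tag{4.20}$$

Put $\lambda_l=\frac23z_l+\frac13z_l^{-1}$. Shifting the index in (4.19) gives

$$\|M_lu_l(x)-\lambda_lu_l(x)\|_1\le2/n_l.$$

Moreover, $l^3(\lambda_l-1)=il/3+O(1/l)$. Hence, by (4.2),

$$\max_x\Big\|l^3(M_l-I)u_l(x)-\frac{il}3u_l(x)\Big\|_E=O(1/l). \tag{4.21}$$

Regard $u_l$ as a function of the $l$th coordinate of $\Omega$. From (2.2) and (4.21),

$$\|P_tu_l-e^{ilt/3}u_l\|_{L^r(E)}=O(t/l).$$

With $h_l=3\pi/l$, it follows that

$$\|(P_{t+h_l}-P_t)u_l\|_{L^r(E)}\ge2\|u_l\|_{L^r(E)}-O\big((t+1)/l\big).$$

Together with (4.20) and contractivity, this proves (4.18) for $E$.

The adjoint of $P_t$ on $L^r(\Omega;E)$ is $P_t$ on $L^{r'}(\Omega;E^*)$, so (4.18) also holds for $E^*$. The remaining assertions follow from Lemma 2.2 and Theorem 3.1. □

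**Corollary 4.3.** *Let $1<p\le2\le q<\infty$. The following are equivalent:*

1. *every Banach space of type $p$ and cotype $q$ has property* (U);
2. *for every complex Banach space $E$ of type $p$ and cotype $q$, every symmetric Markov semigroup is analytic on $L^2(\Omega;E)$;*
3. *$p=q=2$.*

*Proof.* Kwapień's theorem gives (3)⇒(1), and Theorem 3.1 gives (1)⇒(2). If $q>2$, the space of Theorem 4.2 contradicts (2). If $p<2$, apply that theorem with exponent $p'$. By fact (2), the dual space has type $p$ and cotype 2, and it again contradicts (2). □

**Corollary 4.4.** *A real Banach space with property* (U) *has nontrivial type. The converse holds for Banach lattices, but it fails for reflexive spaces in general.*

*Proof.* Property (U) passes to the complexification, by using $B\oplus B$. If the space does not have nontrivial type, its complexification contains the complex spaces $\ell_1(V_l)$ with uniformly bounded distortion. The $\ell_1$-norm satisfies (4.2). The proof of (4.18) therefore applies, and contradicts Theorem 3.1.

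A Banach lattice of nontrivial type has an equivalent uniformly convex norm [24, Section 1.f]. Any selection of the duality mapping of this norm satisfies (1.5). The last assertion follows from Theorem 4.2. □

## 5. Application to Variational Inequalities

Let $B:U\to E^*$ be monotone, and let $C\subset U$ be nonempty, closed and convex. For $x^*\in E^*$, define

$$\Pi_C^Bx^*=\{x\in C:\langle y-x,Bx-x^*\rangle\ge0,\ \forall y\in C\}. \tag{5.1}$$

For $B=J$ in the setting of [4], this is the step $\Pi_CJ^{-1}x^*$ of (1.3). It is also the simplest case of the resolvent steps for maximal monotone operators and mixed equilibrium problems.

Call $B$ *stable* if for every $\varepsilon>0$ there is $\delta>0$, independent of $C$, such that

$$x\in\Pi_C^Bx^*,\quad y\in\Pi_C^By^*,\quad\|x^*-y^*\|<\delta\quad\Longrightarrow\quad\|x-y\|<\varepsilon. \tag{5.2}$$

**Theorem 5.1.** *A monotone operator $B:U\to E^*$ is stable if and only if it satisfies (1.5). In particular, on the spaces of Theorem 4.2 and their duals, no monotone operator is stable, even if $C$ is restricted to line segments.*

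*Proof.* Adding the two variational inequalities for $x$ and $y$ gives

$$\langle x-y,Bx-By\rangle\le\langle x-y,x^*-y^*\rangle\le2\|x^*-y^*\|.$$

Thus (1.5) implies (5.2) with $\delta=\omega(\varepsilon)/2$.

Conversely, suppose that $\omega(\varepsilon)=0$, and let $\delta>0$. Choose $x,y\in U$ with $\|x-y\|\ge\varepsilon$ and

$$0\le\eta:=\langle x-y,Bx-By\rangle<\varepsilon\delta.$$

By the Hahn–Banach theorem, there is $h\in E^*$ with $\langle x-y,h\rangle=1$ and $\|h\|\le1/\varepsilon$. Put $C=[x,y]$, $x^*=Bx$ and $y^*=Bx-\eta h$. Clearly $x\in\Pi_C^Bx^*$. Since $\langle x-y,By-y^*\rangle=0$, we also have $y\in\Pi_C^By^*$. But $\|x^*-y^*\|<\delta$, so (5.2) fails. The last assertion follows from Theorem 4.2. □

Theorem 5.1 concerns uniform stability only. It does not exclude the convergence of particular algorithms in these spaces.
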